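# Identification and Root-n Estimation in the Union of Identifiable Instrumental Variable Models for Data Missing Not at Random

Claude

*Autonomous unpublished manuscript*

*Abstract:* An instrumental variable (IV) for nonresponse does not by itself identify the mean of an outcome missing not at random. Existing methods add a selection model, and different selection models can fit the same data while giving different means. We show that the analyst often need not choose among them. We consider all models that restrict how the response probability varies with the IV and leave its dependence on the outcome otherwise free. The union of the identifiable ones is a single nonparametric model, and we give a necessary and sufficient condition for identification in this union. For a categorical outcome and an IV with $K$ values, $K$ continuous covariates give generic identification, provided the unknown selection model is stable across them. The number $K$ is sharp, and the covariates may affect both outcome and response. Alternatively, a second IV gives identification, even if it interacts arbitrarily with the outcome and the selection model changes with every covariate. We characterize all influence functions for the mean and construct a root-$n$ estimator and confidence intervals that use no parametric model. With a binary IV and a second IV, the asymptotic variance can be brought arbitrarily close to the efficiency bound.

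*Key words and phrases:* Instrumental variable, Missing not at random, Nonparametric identification, Semiparametric efficiency, Union model.

## 1. Introduction

Whether an outcome is recorded often depends on its value. In HIV surveys, for example, people who know they are infected may be more likely to refuse a test. The outcome is then missing not at random (MNAR), and covariate adjustment does not remove the bias. A common remedy is an instrumental variable (IV), such as a characteristic of a randomly assigned interviewer, that affects response and is independent of the outcome.

An IV alone yields bounds (Manski, 2003). Unless it drives the response rate to one, point identification of the mean requires a further restriction. Heckman (1979) assumed jointly normal errors, and Tchetgen Tchetgen and Wirth (2017) assumed homogeneous selection bias on a chosen scale. Sun et al. (2018) gave a criterion for a given IV model to be identifiable. They verified it for logistic mechanisms with no interaction between IV and outcome, and developed doubly robust estimators, later refined by Sun, Miao and Wickramarachchi (2023). Zhang et al. (2025) assumed instead that the IV and a hidden confounder act multiplicatively on the probability of nonresponse, and obtained multiply robust estimators.

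These estimators are protected against errors in nuisance models. They are not protected against an error in the identifying restriction, although subject matter knowledge rarely indicates the scale on which an interaction is absent. One would like inferences that are valid whichever identifiable model is true.

In this paper, we show that such inferences are possible. Result 1 finds the union of all identifiable models that restrict only the way in which the response probability varies with the IV. Result 2 gives the identified set in this union. Auxiliary variables can reduce that set to a point, provided that the same unknown model holds across their values. They may be a second IV (Corollary 1) or ordinary covariates (Corollary 2), and Result 3 gives the exact number of covariates that guarantees generic identification. Binary outcomes and binary IVs are included, and response probabilities may stay far from one. Propositions 1–3 develop estimation and inference with no specified link function, selection bias function, outcome model or IV model.

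Several ingredients have precedents. Matching observed distributions to find equal values of a latent index is due to Vytlacil and Yildiz (2007) and Chen, Khan and Tang (2022), who restrict the outcome equation of a treatment effect model. Brinch, Mogstad and Wiswall (2017) use covariates to strengthen a discrete IV under additivity on the outcome scale. Our identifying equation resembles the one for a shadow variable (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023). A shadow variable, however, must be excluded from the response mechanism. Here the IV reveals an index given which the covariates are automatically excluded. Andrews (2017) studied genericity of completeness conditions. Our bridge functions are analogous to those of Santos (2011), Severini and Tripathi (2012) and Miao, Geng and Tchetgen Tchetgen (2018), and Bennett et al. (2022) also use penalization to choose among non-unique solutions. To our knowledge, the union model has not been studied before. Proofs are given in the Supplemental Appendix.

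## 2. Notation and Assumptions

We observe $n$ independent copies of $O=(X,S,Z,R,RY)$. Here $R$ indicates that the bounded outcome $Y$ is observed, $X$ contains covariates, and $Z\in\{1,\dots,K\}$, $K\ge2$, is the IV. The variable $S$ is a second IV, which may be absent. Write $V=(X,S)$ and $W=(X,S,Y)$. The target is $\phi=E(Y)$.

Let $f(y|x)$ be the density of $Y$ given $X$ with respect to a finite measure $\mu$ on $\mathcal Y$ that is not a point mass. Let $q(s,z|x)$ be the density of $(S,Z)$ given $X$, with respect to a fixed probability measure $\nu$ and counting measure. We write $E_\nu$ for expectation under the law $P_\nu=f(y|x)\,d\mu(y)\,d\nu(s)\,dP_X(x)$.

The extended propensity scores $\pi_z(w)=P(R=1|W=w,Z=z)$ form the *response curve* $\pi(w)=\{\pi_1(w),\dots,\pi_K(w)\}$. Its *level* is $|\pi|=\sum_z\pi_z$. Its *shape* is $\tau=\pi/|\pi|$, a point of the simplex $\Delta$. Let $C$ be a subvector of $X$ chosen by the analyst, possibly empty and possibly all of $X$, and put $T=\{C,\tau(W)\}$. The model $\mathcal M$ consists of the laws that satisfy the following assumptions.

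**(IV.1)** Exclusion restriction: $(S,Z)$ is independent of $Y$ given $X$.

**(IV.2)** Positivity: for some $\sigma>0$, $f$ and $q$ take values in $[\sigma,1/\sigma]$, and each $\pi_z$ takes values in $[\sigma,1-\sigma]$.

**(IV.3)** Shape determines level: $1/|\pi(W)|=\omega(T)$ for some unknown Borel function $\omega$.

Assumption (IV.3) says that, within a stratum of $C$, two groups on which $Z$ has the same relative effect have the same response probabilities. It takes the place of IV relevance: if $Z$ had no effect, it would force missingness at random. It places no restriction on $\pi_1(w)$. At a reference value of $Z$, the covariates, the second IV and the outcome may therefore interact in any way.

The observed data law is equivalent to $P_X$, $q$ and the vector of subdensities

$$p(w)=f(y|x)\,\pi(w).\tag{2.1}$$

Since $\tau=p/|p|$, the shape is always identified. Only the level is in question.

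## 3. Identification

A *specification* is a family $\mathfrak S$ of Borel subsets of $(0,1)^K$. A law satisfying (IV.1) and (IV.2) *obeys* $\mathfrak S$ if some member $\mathcal A\in\mathfrak S$ contains $\pi(W)$ almost surely. A specification thus says which response curves may occur together. It does not restrict the outcome law, or which curve goes with which value of $W$. It is *identifiable* if distinct laws that obey it have distinct observed data laws.

**Example 1.** In the following specifications $h$ is an arbitrary function of $w$, and $(\lambda_1,\dots,\lambda_K)$ is an unknown nonconstant vector.

(a) *Separable mechanisms:* $\pi_z=G(\lambda_z+h)$, with $\log G$ strictly concave. The logistic link gives the separable model of Sun et al. (2018). The probit link gives the response mechanism of Heckman's model.

(b) *Multiplicative nonresponse:* $1-\pi_z=\lambda_zh$. The model of Zhang et al. (2025) implies this within covariate strata.

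(c) *Hidden classes:* $\pi=\sum_jh_ju^{(j)}$, where $h$ is a probability vector and the unknown class curves $u^{(j)}$ are linearly independent.

(d) *Diminishing returns:* $K=2$ and $\pi_2=\Gamma(\pi_1)$, where $\Gamma$ is unknown and $\Gamma(t)/t$ is strictly decreasing.

All four imply (IV.3). In (a) and (d), a ratio of two coordinates is strictly monotone along the set of curves. In (b) and (c), the curves lie in an affine set that misses the origin.

This common feature is forced by identifiability.

**Result 1.** *A law satisfying (IV.1) and (IV.2) obeys some identifiable specification if and only if it satisfies (IV.3) with $C$ empty.*

With $C$ empty, $\mathcal M$ is therefore exactly the union of all identifiable specifications. A nonempty $C$ enlarges the union by letting the specification and its parameters change with $C$.

A union of identifiable models need not be identifiable.

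**Example 2.** Let $Y$ and $Z$ be binary, with no $X$ or $S$, and suppose $p(0)=(1/4,3/8)$ and $p(1)=(1/8,1/4)$. The separable logistic model fits exactly, with odds ratio $3$ for $Z$ and $\phi=1/2$. The multiplicative model also fits exactly, with $\lambda_2/\lambda_1=3/5$ and $\phi=7/16$.

Auxiliary variables can resolve such conflicts. We say that a quantity is *identified in $\mathcal M$* at a given law if it takes the same value at all laws in $\mathcal M$ with the same observed data law. These competing laws need not be smooth. Define

$$\mathcal D=\big[\text{bounded }\delta(T):\ \delta(T)\text{ is a.s. a function of }(X,Y),\ E\{\delta(T)|X\}=0\big].$$

**Result 2.** *At any law in $\mathcal M$, the identified set for the outcome law is*

$$\Big[f\{1+\delta(T)\}:\ \delta\in\mathcal D,\ \operatorname{ess\,inf}\{1+\delta(T)-\max_z\pi_z(W)\}>0\Big].\tag{3.1}$$

*The full data law is identified if and only if $\mathcal D=\{0\}$. The mean is identified if and only if $E\{Y\delta(T)\}=0$ for all $\delta\in\mathcal D$.*

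Both conditions can be read from the observed data law. The functions $f\delta$ are exactly the functions $|p|\,b(T)$, with $b$ bounded, that do not depend on $s$ and integrate to zero in $y$.

**Corollary 1 (a second IV).** *Consider a law in $\mathcal M$, with any choice of $C$ and with $\nu$ Lebesgue measure on $[0,1]$. Suppose $\pi$ is a function of $x$ and a scalar index $U(x,s,y)$ that is continuously differentiable in $s$, with $\partial_sU\ne0$. Let $I(x,y)=\{U(x,s,y):0<s<1\}$. The full data law is identified in $\mathcal M$ if either*

*(a) $\mathcal Y$ is a compact interval, $\mu$ is Lebesgue measure and $U$ is continuous in $y$; or*

*(b) $\mathcal Y=\{y_1,\dots,y_L\}$ and $I(x,y_j)\cap I(x,y_{j+1})\neq\emptyset$ for all $x$ and $j<L$.*

When $Z$ is binary, the index structure is automatic, because one can take $U=\tau_1$. For a continuous outcome it is then enough that $S$ moves the relative effect of $Z$, by however little.

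For a binary outcome the argument gives an explicit formula. Choose $s$ and $s'$ such that $\tau(x,s,1)=\tau(x,s',0)$. The two groups then have the same response curve, so

$$\frac{f(1|x)}{f(0|x)}=\frac{P(R=1,Y=1|x,s,z)}{P(R=1,Y=0|x,s',z)}.$$

In the HIV survey analyzed by Sun et al. (2018), candidates for $Z$ and $S$ are the interviewer's gender and experience.

A second IV is not necessary.

**Corollary 2 (covariates only).** *Consider a law in $\mathcal M$ with $S$ absent and $Y$ binary, and let $\theta(X)=P(Y=1|X)$. Let $H$ be a function of $X$ such that $T$ is a function of $(H,Y)$. If $\operatorname{var}\{\theta(X)|H\}>0$ almost surely, the full data law is identified in $\mathcal M$.*

One can always take $H=\{C,\tau(X,0),\tau(X,1)\}$. If $C$ is empty and the true mechanism is $G(\lambda_z+\beta^\top x+\zeta y)$, one can take $H=\beta^\top X$. Thus, when the outcome regression varies along the level sets of the response index, the analyst need know neither the link nor the form of the index.

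The next result determines how many covariates are needed in general. Let $S$ be absent, let $\mathcal Y$ be finite, and let $X$ have a positive density on a closed cube. Put $d=\dim X-\dim C$. Call a $C^\infty$ mechanism *regular* if each map $x\mapsto T(x,y)$ has locally constant rank on an open set of full measure. Every real analytic mechanism is regular. Give the set of positive $C^\infty$ outcome laws $f$ the $C^\infty$ topology.

**Result 3.** *(a) If $d\ge K$, then for every regular mechanism satisfying (IV.2) and (IV.3), the full data law is identified in $\mathcal M$ for all $f$ in a dense $G_\delta$ set.*

*(b) If $d<K$, there is a nonempty $C^1$-open set of mechanisms satisfying (IV.2) and (IV.3) at which, for every $f$, the identified set is the same as under (IV.1) and (IV.2) alone.*

With a binary IV and two continuous covariates outside $C$, the data therefore generically determine the outcome law among all identifiable specifications at once.

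## 4. Estimation and Inference

From now on, $X$ takes values in a cube. We assume that $\omega\ge1/K$ is twice continuously differentiable on the product of the cube for $C$ and $\Delta$. The lower bound is automatic at the values taken by $T$. Define

$$\Psi(c,u)=|u|\,\omega(c,u/|u|),\qquad \Psi_z=\partial\Psi/\partial u_z .$$

The function $\Psi$ is homogeneous of degree one in $u$, so $\Psi_z(C,\pi)=\Psi_z(C,p)=\Psi_z(T)$. By (IV.3), (2.1) and Euler's identity,

$$\Psi(C,\pi)=1,\qquad \Psi(C,p)=f,\qquad \sum_z\Psi_z(T)\pi_z(W)=1.\tag{4.1}$$

### 4.1 Influence functions

Let $\mathcal N$ be the space of $m\in L_2(P_\nu)$ for which $\bar m(x)=\int m(x,s,y)\,d\nu(s)$ does not depend on $y$. For such functions, $E_\nu(m)=E\{\bar m(X)\}$ can be estimated without observing $Y$. When $S$ is absent, $\mathcal N$ consists of the functions of $X$.

A *bridge function* is an $m\in\mathcal N$ such that

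$$E_\nu\{Y-m(W)\mid T\}=0.\tag{4.2}$$

Since $f=|p|\,\omega(T)$, the conditional law of $W$ given $T$ under $P_\nu$ is determined by the observed data. Any bridge function therefore identifies the mean, as $\phi=E\{\bar m(X)\}$.

In Corollary 2, for example, put $\bar\theta=E\{\theta(X)|H\}$. The function

$$m(X)=\bar\theta+\bar\theta(1-\bar\theta)\frac{\theta(X)-\bar\theta}{\operatorname{var}\{\theta(X)|H\}}$$

satisfies $E(m|H,Y)=Y$. It is a bridge function when $1/\operatorname{var}\{\theta(X)|H\}$ is integrable.

For $m\in\mathcal N$, let

$$\Xi_m=\frac{R\,\Psi_Z(T)\{Y-m(W)\}}{q(S,Z|X)},\qquad IF_m=\Xi_m-E(\Xi_m|V,Z)+E(Y|X)-\phi.\tag{4.3}$$

Pathwise derivatives are taken along submodels of $\mathcal M$ in which $P_X,q,f,\pi$ and $\omega$ vary smoothly with the parameter.

**Proposition 1.** *The mean is pathwise differentiable if and only if a bridge function exists. Its influence functions are then exactly the $IF_m$ with $m$ a bridge function, and the efficiency bound $V_{\rm eff}$ is the minimum of $\operatorname{var}(IF_m)$ over bridge functions. If no bridge function exists, there is no regular root-$n$ estimator.*

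### 4.2 Estimation under $\mathcal M$

Suppose $X$ has a density that is bounded above and away from zero. Let $\nu$ be Lebesgue measure on a unit cube if $S$ is present. Let $\mathcal Y$ be finite, or a compact interval with $\mu$ Lebesgue measure. Write $d_W$ for the number of continuous coordinates of $W$, and put $d_T=\dim C+K-1$. We use three conditions.

**(E.1)** There are pilot estimators $\hat p,\hat q$ with values in $[\sigma^2,1/\sigma]$ and $L_2$ errors $o_p(n^{-1/4})$.

**(E.2)** $\omega\in\Omega$, the set of functions that are at least $1/K$ and lie in a closed Hölder ball of order $\gamma>\max(2,1+d_T/2)$. The ball contains the constant $1$ in its interior.

**(E.3)** Some bridge function lies in $\mathcal F$, the intersection of $\mathcal N$ with a closed Hölder ball of order $\alpha>d_W/2$ centered at zero.

Truncated ratios of standard series density estimators satisfy (E.1) when the observed data densities are Hölder of order greater than $d_W/2$. We make no assumption on the degree of ill-posedness of (4.2). Put $\kappa=\max\{d_W/\alpha,\ d_T/(\gamma-1)\}<2$, and fix $0<\eta<1-\kappa/2$.

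For a candidate $\omega'$ with associated function $\Psi'$, and a bounded function $k(w)$, let

$$A(\omega',k)=\int\Psi'\{c,p(w)\}\,k(w)\,d\mu\,d\nu\,dP_X=E_\nu\Big\{k\,\frac{\omega'(T)}{\omega(T)}\Big\}.$$

For $g\in\mathcal N$, let $B(\omega',g)=A(\omega',g)-E(\bar g)$. Then $B(\omega,g)=0$ for all $g\in\mathcal N$. If $m$ is a bridge function, then $A(\omega',Y-m)=0$ for all $\omega'$. We estimate $A$ by averaging

$$\begin{aligned}\psi(\omega',k)={}&\int\Psi'\{C,\hat p(X,s,y)\}\,k(X,s,y)\,d\mu(y)\,d\nu(s)\\&+\frac{1}{\hat q(S,Z|X)}\Big[R\,\Psi'_Z\{C,\hat p(W)\}k(W)-\int\hat p_Z(V,y)\,\Psi'_Z\{C,\hat p(V,y)\}k(V,y)\,d\mu(y)\Big].\end{aligned}$$

The second line removes the first-order effect of estimating $p$, and hence that of estimating $T$.

Split the sample into three equal folds, and compute the pilots on the first. On the second, let $\hat A(\omega',k)$ and $\hat B(\omega',g)$ be the averages of $\psi(\omega',k)$ and $\psi(\omega',g)-\bar g$. Solve the convex programs

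$$\hat\omega\in\arg\min_{\omega'\in\Omega}\ \sup_{0\ne g\in2\mathcal F}\frac{|\hat B(\omega',g)|}{\|g\|_\infty^\eta},\tag{4.4}$$

$$\hat m\in\arg\min_{m\in\mathcal F}\Big\{\hat{\mathcal V}(m)+n^{1/4}\sup_{\omega'\in\Omega}|\hat A(\omega',Y-m)|\Big\},\tag{4.5}$$

where $\hat{\mathcal V}(m)$ is the sample variance of $\psi(\hat\omega,Y-m)+\bar m$ on the second fold.

Let $\tilde\phi$ and $\tilde s^2$ be the sample mean and variance, on the third fold, of

$$\hat\psi=\psi(\hat\omega,Y-\hat m)+\bar{\hat m}(X).$$

Finally, let $\hat\phi$ and $\hat s^2$ be their averages over the three cyclic rotations of the folds.

**Proposition 2.** *Consider a law in $\mathcal M$ that satisfies (E.1)–(E.3).*

*(a) We have $\hat\phi-\phi=O_p(n^{-1/2})$ and $(n/3)^{1/2}(\tilde\phi-\phi)/\tilde s\xrightarrow{d}N(0,1)$.*

*(b) Suppose also that $\mathcal D=\{0\}$ and that $T$ has a Lebesgue density. Let $m^*$ minimize $\operatorname{var}(IF_m)$ over the bridge functions in $\mathcal F$. Then, with $\mathbb P_n$ the empirical measure,*

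$$\hat\phi-\phi=\mathbb P_nIF_{m^*}+o_p(n^{-1/2}),\qquad \hat s^2\xrightarrow{p}\operatorname{var}(IF_{m^*}).$$

Part (a) gives a confidence interval even when only the mean is identified. Neither part requires a rate of convergence for $\hat\omega$ or $\hat m$. The denominator in (4.4) makes consistency of $\hat m$ sufficient.

### 4.3 Primitive conditions with a second IV

Identification alone does not guarantee a bridge function, and the optimal bridge function need not be smooth. With a second IV, smooth bridge functions can be constructed. For binary $Z$ they also approximate the optimal one.

**Proposition 3.** *Assume the conditions of Corollary 1. Suppose that $f,q,\pi,U,\omega$ and the density of $X$ are $C^\infty$, and that this density is positive.*

*(a) A $C^\infty$ bridge function exists. Hence (E.1)–(E.3) hold for sufficiently large Hölder balls, and Proposition 2(a) applies.*

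*(b) If $K=2$ and $U=\tau_1$, then Proposition 2(b) applies, and the asymptotic variance of $\hat\phi$ decreases to $V_{\rm eff}$ as the radius of $\mathcal F$ tends to infinity.*

A binary IV and a continuous IV thus permit root-$n$ inference with no specified selection model. One may take $C=X$, so that the model can differ at every covariate value.

## 5. Conclusion

The restriction that identifies an IV model for nonresponse can be treated as a nuisance parameter. Every identifiable specification asserts that the shape of a response curve determines its level, and specifications differ in the function that links the two. Covariates or a second IV can identify that function, and under the conditions of Section 4 the mean remains estimable at the parametric rate.

Assumption (IV.3) is still substantive. The function $\omega$ must be stable across $S$ and across the covariates outside $C$. The assumption can also fail when there is a separate stage of outcome-dependent nonresponse that $Z$ does not affect. Models that gain identification from the scale or ordering of the outcome, such as the additive model of Tchetgen Tchetgen and Wirth (2017), need not belong to the union.

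Result 3 concerns identification only. We have not determined whether bridge functions exist generically in that setting. Nor have we studied the numerical solution of (4.4) and (4.5), or finite-sample performance.

# Supplemental Appendix

## Proof of Result 1

Suppose a member $\mathcal A$ of $\mathfrak S$ contains both $u$ and $tu$, with $t\neq1$. Split $\mathcal Y$ into sets $\mathcal Y_1,\mathcal Y_2$ of positive measure. Consider two laws whose outcome densities are constant on each set.

- The first gives the sets probabilities $1/(1+t)$ and $t/(1+t)$, and response curves $tu$ and $u$.
- The second gives them probabilities $t/(1+t)$ and $1/(1+t)$, and response curves $u$ and $tu$.

Both laws obey $\mathfrak S$, and both have $p=tu/\{(1+t)\mu(\mathcal Y_j)\}$ on $\mathcal Y_j$. So $\mathfrak S$ is not identifiable.

The map $u\mapsto u/|u|$ is therefore injective on every member of an identifiable specification. An injective Borel map on a Borel subset of Euclidean space has Borel image and Borel inverse (Kechris, 1995, Corollary 15.2). This gives (IV.3).

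Conversely, under (IV.3) the law obeys the specification whose only member is $\mathcal A=\{u\in(0,1)^K:|u|\,\omega(u/|u|)=1\}$. Every law obeying it has $f=|p|\,\omega(p/|p|)$ and $\pi=p/f$. Hence this specification is identifiable. ∎

## Proof of Result 2

Let $(f',\pi')$ be a law in $\mathcal M$ with the same observed data law. By (2.1) it has the same $T$, and

$$f'/f=|\pi|/|\pi'|=\omega'(T)/\omega(T)=:1+\delta(T).$$

This ratio is a bounded function of $(X,Y)$ with conditional mean one given $X$, so $\delta\in\mathcal D$. Positivity for $\pi'=\pi/(1+\delta)$ gives the inequality in (3.1).

Conversely, take $\delta$ as in (3.1), and put $f'=f(1+\delta)$ and $\pi'=\pi/(1+\delta)$. Then $f'$ is a conditional density that does not depend on $s$, and (IV.2) holds for some $\sigma'>0$. The shape is unchanged and $1/|\pi'|=\omega(T)\{1+\delta(T)\}$, so (IV.3) holds. Also $f'\pi'=p$.

Since $\pi_z\le1-\sigma$, all sufficiently small multiples of any $\delta\in\mathcal D$ satisfy the inequality in (3.1). The last two assertions follow. ∎

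## Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** Let $\delta\in\mathcal D$. Since $T$ is a function of $(X,U)$, we can write $\delta(T)=b(X,U)=e(X,Y)$ almost surely. Fix $x$ outside a null set. The map $s\mapsto U(x,s,y)$ is a diffeomorphism onto $I(x,y)$. Thus, for $\mu$-almost every $y$, $b(x,\cdot)$ equals the constant $e(x,y)$ almost everywhere on $I(x,y)$. Two such constants agree whenever their intervals intersect.

In case (b), it follows that $e(x,\cdot)$ is constant. In case (a), the endpoints of $I(x,y)$ are distinct and continuous in $y$. Each $y$ therefore has a neighborhood on which the intervals intersect one another, and $e(x,\cdot)$ is almost everywhere constant on that neighborhood. By connectedness, it is almost everywhere constant on $\mathcal Y$. In both cases $E(e|X)=0$ gives $e=0$. ∎

**Proof of Corollary 2.** For $\delta\in\mathcal D$, write $\delta(T)=b_Y(H)$. Then

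$$b_0(H)+\theta(X)\{b_1(H)-b_0(H)\}=0.$$

Taking the variance given $H$ shows that $b_1=b_0$, and then both vanish. ∎

## Proof of Result 3

**Part (a).** Write $T_y=T(\cdot,y)$ and $f_y=f(y|\cdot)$. Let $\mathcal B$ be the set of vectors $(b_y)_{y\in\mathcal Y}$ of functions on the cube such that $|b_y|\le1$ and $b_y$ is almost everywhere a function of $T_y$. This set is bounded, closed and convex in $L_2$, so it is weakly sequentially compact. By Result 2, it suffices to show that for generic $f$,

$$b\in\mathcal B\ \text{ and }\ \sum_yf_yb_y=0\quad\text{imply}\quad b=0.\tag{S1}$$

*Step 1: an oscillatory bound.* Let $x_0$ be an interior point near which every $T_y$ has constant rank. The rank is at most $\dim C+K-1<\dim X$. By the constant rank theorem, for each $y$ there are local coordinates in which $T_y$ does not depend on the first coordinate.

Choose a vector $v$ such that, at $x_0$, the derivative of $v^\top x$ along the first coordinate is nonzero in each of these finitely many systems. We may then replace the first coordinate by $v^\top x$, and $T_y$ remains a function of the other coordinates. Let $Q$ be a ball around $x_0$ on which all the new coordinate systems are valid. Repeated integration by parts in the first coordinate shows that, for every $g\in C_c^\infty(Q)$, every $y$ and every $N$,

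$$\sup_{b\in\mathcal B}\Big|\int g(x)\,b_y(x)\cos(tv^\top x)\,dx\Big|=O(t^{-N})\qquad(t\to\infty).\tag{S2}$$

Countably many such balls cover almost all of the cube. For each ball choose a countable subset of $C_c^\infty(Q)$ that is dense in $L_1(Q)$, and let $\mathcal G$ be the union of these subsets.

*Step 2: the exceptional sets are closed.* For $g\in\mathcal G$, $y\ne y'$ and an integer $j\geq1$, let $\mathcal E(g,y,y',j)$ be the set of $f$ for which some $b\in\mathcal B$ satisfies

$$\sum_af_ab_a=0,\qquad\Big|\int g\,(b_y-b_{y'})\,dx\Big|\ge1/j.$$

Suppose a sequence in this set converges to $f$. The corresponding vectors $b$ have a weakly convergent subsequence, and both relations pass to the limit. The set is therefore closed.

*Step 3: they have empty interior.* Fix $f$ and $N$, and let $Q$ and $v$ correspond to $g$. Obtain $f^t$ from $f$ by adding $t^{-N-1}g(x)\cos(tv^\top x)$ to $f_y$ and subtracting it from $f_{y'}$. For large $t$ this is a positive outcome law, and $f^t\to f$ in $C^N$.

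Choose $\chi\in C_c^\infty(Q)$ equal to one on the support of $g$. Suppose $b\in\mathcal B$ and $\sum_af^t_ab_a=0$. Multiplying by $2\chi\cos(tv^\top x)$ and integrating gives

$$0=2\sum_a\int\chi f_ab_a\cos(tv^\top x)\,dx+t^{-N-1}\int g\,(b_y-b_{y'})\{1+\cos(2tv^\top x)\}\,dx.$$

By (S2), the first term is $O(t^{-N-2})$ and $\int g(b_y-b_{y'})\cos(2tv^\top x)\,dx=O(1/t)$. Hence $\int g(b_y-b_{y'})\,dx=O(1/t)$, uniformly over such $b$. Thus $f^t\notin\mathcal E(g,y,y',j)$ for large $t$. Every $C^\infty$ neighborhood of $f$ contains a $C^N$ neighborhood for some $N$, so the set has empty interior.

*Step 4: conclusion.* The positive smooth outcome laws form an open subset of a closed affine subspace of a Fréchet space. By Baire's theorem, the complement of the countable union of exceptional sets is a dense $G_\delta$. For $f$ in this complement, the hypothesis of (S1) forces all the $b_y$ to be equal almost everywhere. Since $\sum_yf_y=1$, they vanish.

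**Part (b).** Write $x=(c,x')$ with $x'\in\mathbb R^d$. Since $d\le K-1$, there is a linear injection $\iota$ of $\mathbb R^d$ into $\{u:\sum_zu_z=0\}$. Choose distinct interior points $\tau^{(y)}$ of $\Delta$, and put $\pi(x,y)=\{\tau^{(y)}+\epsilon\,\iota(x')\}/2$ for small $\epsilon>0$.

The maps $T_y$ are affine injections with disjoint compact images. Because the cube is convex, they remain injective, with disjoint images, under $C^1$-small changes of $\pi$. For all such mechanisms $T$ determines $(X,Y)$. So (IV.3) holds, both for the true law and for every law with the same $p$, and it excludes nothing. ∎

## Proofs of Propositions

**Proof of Proposition 1.** Along a smooth submodel, write $a=\dot f/f$ and $b=\dot\omega/\omega$, so that $E(a|X)=0$. Differentiating $\Psi(C,\pi)=1$ and using (4.1) shows that $\beta=\dot\pi+b(T)\pi$ satisfies $\sum_z\Psi_z(T)\beta_z=0$. Therefore

$$\dot p=f\,[\{a-b(T)\}\pi+\beta].$$

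Conversely, take any bounded $a(X,Y)$ and $\beta(W)$ satisfying these constraints, and any smooth $b$. They are realized in $\mathcal M$ by

$$f_t=f(1+ta),\qquad\omega_t=\omega(1+tb),\qquad\pi_t=\frac{\pi+t\beta}{\Psi_t(C,\pi+t\beta)}.$$

The laws $P_X$ and $q$ vary freely.

Decompose a candidate influence function into a function of $X$, a function of $(V,Z)$ with mean zero given $X$, and a function with mean zero given $(V,Z)$. Variation of $P_X$ and $q$ forces the first two parts to be $E(Y|X)-\phi$ and $0$. By (IV.2), the third part can be written as

$$Rh_Z(W)/q-E\{Rh_Z(W)/q\mid V,Z\}$$

for a square-integrable vector $h$. Its covariance with the score is $\int h^\top\dot p\,d\mu\,d\nu\,dP_X$. The candidate is thus an influence function if and only if

$$E_\nu\big[\{a-b(T)\}\,h^\top\pi+h^\top\beta\big]=E_\nu(Ya)\quad\text{for all }a,b,\beta.$$

Varying $\beta$ gives $h_z=k\Psi_z(T)$ for a scalar function $k$, and $h^\top\pi=k$ by (4.1). Varying $b$ gives $E_\nu(k|T)=0$. Varying $a$ shows that $E_\nu(Y-k|X,Y)$ is a function of $X$, which means that $m=Y-k\in\mathcal N$. These conditions are also sufficient. They say that $m$ is a bridge function and that the candidate is $IF_m$.

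The efficient influence function is the influence function of least variance. If there is no influence function, the Riesz representation theorem shows that the Cramér–Rao bounds of the submodels are unbounded. By the convolution theorem (van der Vaart, 1998, Chapters 8 and 25), the limit law of a regular estimator would then have normal factors of arbitrarily large variance. This is impossible. ∎

**Proof of Proposition 2.** We condition on the first fold. Constants do not depend on the pilots, and $P$ denotes expectation over a new observation.

*Step 1: uniform bounds.* Direct calculation gives

$$P\psi(\omega',k)=\int\Big\{\Psi'(c,\hat p)+\sum_z\frac{q}{\hat q}\,\Psi'_z(c,\hat p)(p_z-\hat p_z)\Big\}k\,d\mu\,d\nu\,dP_X.$$

The first two derivatives of $\Psi'$ in $u$ are bounded on $[\sigma^2,1/\sigma]^K$, uniformly over $\Omega$. Taylor's theorem and (E.1) give, uniformly in $\omega'$ and $k$,

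$$|P\psi(\omega',k)-A(\omega',k)|\lesssim\|k\|_\infty\big(\|\hat p-p\|_2^2+\|\hat p-p\|_2\|\hat q-q\|_2\big)=\|k\|_\infty\,o_p(n^{-1/2}).\tag{S3}$$

The map $\psi$ is bilinear, and $|\psi(\omega',k)|\lesssim\|\omega'\|_{C^1}\|k\|_\infty$. A Hölder ball of order $a$ on a bounded convex subset of $\mathbb R^l$ has uniform-norm entropy $O(\epsilon^{-l/a})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence $\Omega$ in the $C^1$ norm and $\mathcal F$ in the uniform norm are compact, with entropies $O(\epsilon^{-\kappa})$.

Consider the class

$$\{\psi(\omega',g)-\bar g:\ \omega'\in\Omega,\ g\in2\mathcal F,\ \|g\|_\infty\le r\}.$$

It is bounded by a multiple of $r$ and has uniform-norm entropy $O(\epsilon^{-\kappa})$. By Hoeffding's inequality and Dudley's entropy bound (ibid., Corollary 2.2.8), the expected supremum of its centered averages is at most a multiple of

$$n^{-1/2}\int_0^r\epsilon^{-\kappa/2}\,d\epsilon\asymp n^{-1/2}r^{1-\kappa/2}.$$

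Divide by $r^\eta$ and sum over dyadic values of $r$. The sum converges because $\eta<1-\kappa/2$. Together with (S3), this yields

$$\sup_{\omega'\in\Omega,\ 0\ne g\in2\mathcal F}\frac{|\hat B(\omega',g)-B(\omega',g)|}{\|g\|_\infty^\eta}=O_p(n^{-1/2}).$$

The same entropy bound gives

$$\sup_{\omega'\in\Omega,\ m\in\mathcal F}|(\hat A-A)(\omega',Y-m)|=O_p(n^{-1/2}).$$

Since $B(\omega,g)=0$, definition (4.4) implies

$$\sup_{0\ne g\in2\mathcal F}|B(\hat\omega,g)|/\|g\|_\infty^\eta=O_p(n^{-1/2}).\tag{S4}$$

*Step 2: $\hat m$ approaches the bridge functions.* Let $\mathcal F_0$ be the set of bridge functions in $\mathcal F$. It is nonempty, compact and convex. The function $\rho(m)=\sup_{\omega'\in\Omega}|A(\omega',Y-m)|$ is continuous on $\mathcal F$. It vanishes exactly on $\mathcal F_0$, because the span of $\Omega$ contains all smooth functions.

At any $m\in\mathcal F_0$, the penalty in (4.5) is $O_p(n^{-1/4})$. Since $\hat{\mathcal V}$ is nonnegative and bounded, for each such $m$ we obtain

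$$\rho(\hat m)=O_p(n^{-1/4}),\qquad\hat{\mathcal V}(\hat m)\le\hat{\mathcal V}(m)+o_p(1).\tag{S5}$$

Let $m_n$ be a point of $\mathcal F_0$ nearest to $\hat m$. By compactness, $\|\hat m-m_n\|_\infty=o_p(1)$.

*Step 3: bias.* We have $A(\hat\omega,Y-m_n)=0$ and $P\bar m_n=\phi$. By (S3) and (S4),

$$\begin{aligned}P\hat\psi-\phi&=B(\hat\omega,m_n-\hat m)+o_p(n^{-1/2})\\&=O_p(n^{-1/2})\,\|\hat m-m_n\|_\infty^\eta+o_p(n^{-1/2})=o_p(n^{-1/2}).\end{aligned}\tag{S6}$$

*Step 4: variance.* For any $h$, the Cauchy–Schwarz inequality and $P(R=1|V,Z)\le1-\sigma$ give $\operatorname{var}(Rh|V,Z)\ge\sigma E(Rh^2|V,Z)$. Euler's identity and $\omega'\ge1/K$ give $\max_z\Psi'_z\ge1/K$ everywhere. It follows from (IV.2) that

$$E\operatorname{var}\{\psi(\omega',k)|V,Z\}\ge\sigma^5K^{-2}E_\nu(k^2).\tag{S7}$$

For $m\in\mathcal N$ we have $E_\nu(Y-m|X,Y)=Y-\bar m(X)$, so $E_\nu(Y-m)^2\ge E\operatorname{var}(Y|X)>0$.

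Given the first two folds, $\hat\psi$ is therefore uniformly bounded, with variance bounded away from zero. Apply the Berry–Esseen theorem to its mean on the third fold, and Chebyshev's inequality to its sample variance. With (S6), this proves part (a).

*Step 5: proof of part (b).* Let

$$\Omega_0=\{\omega'\in\Omega:B(\omega',g)=0\text{ for all }g\in\mathcal F\}.$$

By (S4) and compactness, the $C^1$ distance from $\hat\omega$ to $\Omega_0$ is $o_p(1)$.

The map $g\mapsto g-\int g\,d\nu+\mu(\mathcal Y)^{-1}\iint g\,d\nu\,d\mu$ is a bounded projection onto $\mathcal N$ that preserves smoothness. So the span of $\mathcal F$ is dense in $\mathcal N$. For $\omega'\in\Omega_0$, the function $\omega'(T)/\omega(T)-1$ is thus orthogonal to $\mathcal N$. The orthocomplement of $\mathcal N$ consists of the functions of $(X,Y)$ with mean zero given $X$. Hence this function lies in $\mathcal D=\{0\}$.

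The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Since $T$ has a density, $\Psi'_z(T)=\Psi_z(T)$ almost surely as well.

Uniformly over $\omega'\in\Omega$ and $m\in\mathcal F$, the function $\psi(\omega',Y-m)$ is Lipschitz in the pilots for the $L_2$ norms. With the true $p$ and $q$ in place of the pilots, (4.1) gives $\psi(\omega,Y-m)+\bar m=\phi+IF_m$. Consequently

$$\sup_{m\in\mathcal F}\|\psi(\hat\omega,Y-m)+\bar m-\phi-IF_m\|_2=o_p(1).$$

The entropy bounds of Step 1 then give $\sup_{m\in\mathcal F}|\hat{\mathcal V}(m)-\operatorname{var}(IF_m)|=o_p(1)$.

By (S7) with the true $p$ and $q$, $\operatorname{var}(IF_m)$ is strictly convex in $m$, so $m^*$ is unique. Now (S5) and compactness give $\|\hat m-m^*\|_\infty=o_p(1)$. Therefore $\|\hat\psi-\phi-IF_{m^*}\|_2=o_p(1)$.

By Chebyshev's inequality and (S6), $\tilde\phi-\phi$ equals the third-fold average of $IF_{m^*}$ plus $o_p(n^{-1/2})$. Likewise $\tilde s^2\to\operatorname{var}(IF_{m^*})$ in probability. Averaging over the rotations completes the proof. ∎

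**Proof of Proposition 3.**

*Step 1: a linear operator.* For $e(x,y)$ with $E(e|X)=0$, we construct a function $Le$ such that

$$\int Le\,ds=e,\qquad E_\nu(Le\mid X,U)=0.\tag{S8}$$

Fix $x_0$. There are relatively open sets $J_1,\dots,J_r$ covering $\mathcal Y$, with $J_i\cap J_{i+1}\ne\emptyset$, and nondegenerate compact intervals $I_i$, such that $I_i\subset I(x,y)$ for all $y\in J_i$ and all $x$ near $x_0$. In case (a) of Corollary 1, this follows from continuity and compactness. In case (b), take $J_i=\{y_i,y_{i+1}\}$.

Choose the following smooth functions:

- a partition of unity $\ell_i(y)$ subordinate to the $J_i$;
- $\mu$-probability densities $\xi_i(y)$ supported in $J_i\cap J_{i+1}$, with $\xi_0=\xi_r=0$;
- probability densities $\chi_i$ on $\mathbb R$ supported in $I_i$.

Put

$$c_i(x)=\sum_{j\le i}\int\ell_j\,ef\,d\mu,\qquad e_i=\ell_i\,ef-c_i\xi_i+c_{i-1}\xi_{i-1}.$$

Here $c_0=c_r=0$. Thus $\sum_ie_i=ef$, $\int e_i\,d\mu=0$, and $e_i$ vanishes for $y\notin J_i$. For $x$ near $x_0$, define

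$$Le=f^{-1}\sum_ie_i(x,y)\,\chi_i(U)\,|\partial_sU|.$$

Changing variables from $s$ to $U$ gives $\int Le\,ds=e$. For bounded $b$, it also gives

$$\iint b(x,U)\,(Le)\,f\,ds\,d\mu=\sum_i\int e_i\,d\mu\int b(x,t)\chi_i(t)\,dt=0.$$

A finite smooth partition of unity in $x$ joins these local definitions. The resulting operator satisfies (S8), is bounded on $L_2$, and preserves $C^\infty$.

*Step 2: proof of part (a).* Define

$$\Lambda g=g-L\{E_\nu(g|X,Y)-E_\nu(g|X)\}.$$

This operator is bounded, preserves $C^\infty$, and is the identity on $\mathcal N$. By (S8), $\Lambda g\in\mathcal N$. Since $T$ is a function of $(X,U)$, we also have $E_\nu(\Lambda g|T)=E_\nu(g|T)$. Hence $\Lambda Y$ is a $C^\infty$ bridge function. Conditions (E.1) and (E.2) follow from the smoothness assumptions.

*Step 3: proof of part (b).* Corollary 1 gives $\mathcal D=\{0\}$. The map $T$ can be identified with $(C,U)$. It is a submersion because $\partial_sU\ne0$, so $T$ has a density and Proposition 2(b) applies.

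The variance of $IF_m$ is continuous in $m\in L_2$, and every smooth bridge function lies in $\mathcal F$ once the radius is large. It therefore suffices to show that smooth bridge functions are dense among all bridge functions.

Let $g$ be smooth, with compact support in the interior of the domain of $W$. Choose smooth cutoffs $0\le h_j\uparrow1$, compactly supported in that interior and equal to one near the support of $g$. Because $T$ is a submersion, the images under $T$ of $g\,dP_\nu$ and $h_j\,dP_\nu$ have smooth densities $\varrho$ and $\varrho_j$. Moreover, $\varrho_j>0$ on the support of $\varrho$, and $|\varrho|\le\|g\|_\infty\varrho_j$. The functions

$$g-h_j\,(\varrho/\varrho_j)(T),$$

with the ratio set to zero off the support of $\varrho$, are smooth and have mean zero given $T$. The $\varrho_j$ increase to the density of $T$, so these functions converge boundedly to $g-E_\nu(g|T)$. Since such $g$ are dense in $L_2$, smooth functions are dense in $\{k:E_\nu(k|T)=0\}$.

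Finally, let $m$ be any bridge function. Choose smooth $k_j\to Y-m$ with $E_\nu(k_j|T)=0$. Each $\Lambda(Y-k_j)$ is a smooth bridge function, and $\Lambda(Y-k_j)\to\Lambda m=m$. ∎
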